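# Polynomial Time Costs a Factor of $\sqrt d$ in Instance-Optimal Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimental design can identify a near-optimal policy in a linear contextual bandit with an instance-optimal number of samples, but the known algorithms enumerate exponentially many policies. Li et al. (2022) left open whether their guarantee can be attained efficiently. We determine what efficiency costs. Let $d$ be the dimension and $\rho$ the optimal coefficient of $\log(1/\delta)$. We give a polynomial-time algorithm that uses $\widetilde O(\rho\,(d+\sqrt d\log(1/\delta)))$ samples. Under the planted clique conjecture, no polynomial-time algorithm can replace $\sqrt d$ by $d^{1/2-\eta}$ for any $\eta>0$, even with two actions and a known context distribution. The lower bound extends to the known instance-dependent guarantee for linear MDPs. Our algorithm builds on the gap-regularized design that Camilleri et al. (2022) used for bandits with safety constraints.

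## 1 Introduction

Many experiments are run to learn a decision rule. A clinic wants to know which patients benefit from a treatment, and a retailer wants to know which offer suits which customer. In both cases the effect of an action is often modeled as linear in known features, and the experiment should end as soon as the data show that some rule is nearly optimal.

The statistical side of this problem is well understood. Li et al. (2022) identified the instance-dependent complexity $\rho$ and gave an algorithm that needs $\widetilde O(\rho(d+\log(1/\delta)))$ samples. That algorithm maintains a list of surviving policies. They also gave an oracle-efficient algorithm for unstructured rewards, and noted that no efficient counterpart is known for the linear model. The same obstacle arises in linear MDPs (Wagenmaker and Jamieson, 2022).

In this work we show that the best polynomial-time coefficient of $\log(1/\delta)$ is $d^{1/2\pm o(1)}\rho$, up to logarithmic factors. The upper bound is unconditional. The lower bound assumes the standard planted clique conjecture.

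Our starting point is an idea from safe best-arm identification (Camilleri et al., 2022). Their algorithm never discards a candidate. It asks instead that each candidate be estimated to an accuracy proportional to its estimated gap. For policies the estimated gap is a sum over contexts, so this requirement can be checked along any one direction without enumerating policies. We show that a small set of directions, supplied by the features themselves, is enough.

### 1.1 Linear Contextual Bandits

Let $\nu$ be a distribution with countable support $\mathcal C$. There are $A\ge2$ actions, known features $\phi(c,a)\in\mathbb R^d$, and an unknown $\theta_*\in\mathbb R^d$, with $\|\phi(c,a)\|_2\le1$ and $\|\theta_*\|_2\le1$. At step $t$ the learner sees $c_t\sim\nu$, chooses $a_t$, and receives $Y_t=\langle\phi(c_t,a_t),\theta_*\rangle+w_t$. The noise is drawn independently given $(c_t,a_t)$, and is mean zero and 1-subGaussian.

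As in Zanette et al. (2021) and Li et al. (2022), the learner also has access to unlabeled contexts. Drawing one from $\nu$ costs time but does not count as a sample. After $\tau_\delta$ rewards the learner stops and returns a policy $\widehat\pi:\mathcal C\to[A]$.

Write $\phi_\pi=\mathbb E_{c\sim\nu}\,\phi(c,\pi(c))$. Let $\pi_*$ be greedy for $\theta_*$, and define the gap $\Delta(\pi)=\langle\theta_*,\phi_{\pi_*}-\phi_\pi\rangle$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/4)$.

**Definition 1.1.** A learner is *$(\epsilon,\delta)$-PAC* if $\mathbb P[\Delta(\widehat\pi)\le\epsilon]\ge1-\delta$ on every instance.

A *design* $\lambda$ assigns each context a distribution over actions. Its covariance is $\Lambda(\lambda)=\mathbb E_{c\sim\nu,\,a\sim\lambda(\cdot|c)}\,\phi(c,a)\phi(c,a)^\top$. Define

$$
\rho_\epsilon=\min_\lambda\sup_\pi\frac{\|\phi_\pi-\phi_{\pi_*}\|^2_{\Lambda(\lambda)^{-1}}}{(\Delta(\pi)+\epsilon)^2},
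\qquad
\gamma_\epsilon=\min_\lambda\sup_\pi\frac{\big(\mathbb E_c\|\phi(c,\pi(c))-\phi(c,\pi_*(c))\|_{\Lambda(\lambda)^{-1}}\big)^2}{(\Delta(\pi)+\epsilon)^2}.
$$

Up to a factor of 4, $\rho_\epsilon$ is the complexity of Li et al. (2022). The quantity $\gamma_\epsilon$ is what one pays by using a separate confidence interval in each context. Lemma D.1 shows that $\rho_\epsilon\le\gamma_\epsilon\le7d\rho_\epsilon$.

**Mathematical Notation.** We write $\|x\|_W^2=x^\top Wx$ and $\langle G,W\rangle=\operatorname{tr}(GW)$. For singular $\Lambda$ we set $\|x\|_{\Lambda^{-1}}=\sup_{h>0}\|x\|_{(\Lambda+hI)^{-1}}$. With this convention both minima above exist, by compactness and lower semicontinuity. The notation $\widetilde O$ hides logarithms of $A$, $d$ and $1/\epsilon$.

## 2 Efficient Policy Identification in Linear Contextual Bandits

### 2.1 Algorithm Definition

Set $J=\lceil\log_2\frac8{3\epsilon}\rceil$, $\beta=\log\frac{6dJ}\delta$ and $\iota=\log\frac{160A}\epsilon$.

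> **Algorithm 1: ANCHOR**
>
> Set $\widehat\theta_0=0$. For $\ell=1,\dots,J$:
>
> 1. Let $\epsilon_\ell=8\cdot2^{-\ell}$ and let $\bar\pi$ be greedy for $\widehat\theta_{\ell-1}$. Define $v(c,a)=\phi(c,a)-\phi(c,\bar\pi(c))$ and $g(c,a)=-\langle\widehat\theta_{\ell-1},v(c,a)\rangle\ge0$.
> 2. *Phase 1.* Compute $(\tau_\ell,\lambda_\ell)=\mathrm{DESIGN}(v,g,\epsilon_\ell)$ (Algorithm 2, Appendix C).
> 3. *Phase 2.* Play $\lambda_\ell$ for $\tau_\ell$ steps. From these steps alone, set $\widehat\theta_\ell=(\sum_t\phi_t\phi_t^\top+8\beta I)^{-1}\sum_t\phi_tY_t$, where $\phi_t=\phi(c_t,a_t)$.
>
> Return the policy that is greedy for $\widehat\theta_J$.

Within round $\ell$, write

$$y_\pi=\mathbb E_c\,v(c,\pi(c)),\qquad D(\pi)=\mathbb E_c\,g(c,\pi(c))+\epsilon_\ell .$$

The goal of the round is to estimate $\langle\theta_*,y_\pi\rangle$ to within $D(\pi)/12$ for every $\pi$. We describe Phase 2 first, since it determines what the design must deliver.

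**Phase 2.** Let $W_\tau(\lambda)=\tau\Lambda(\lambda)+8\beta I$. For an integer $\kappa\ge1$ define

$$r=\frac1{160\sqrt{\kappa^2\iota+\kappa\beta}},\qquad u=\kappa r. \tag{2.1}$$

Call $(\tau,\lambda)$ *certified* if there are $\kappa$ and a matrix $W\succeq8\beta I$ with $\|W-W_\tau(\lambda)\|_{\rm op}\le\frac12$ such that, for all $\pi$,

$$\mathbb E_c\|v(c,\pi(c))\|_{W^{-1}}\le uD(\pi),\qquad\|y_\pi\|^2_{W^{-1}}\le2ur\,D(\pi)^2. \tag{2.2}$$

Lemma B.1 shows that a certified design meets the goal of the round. The first inequality pays for uniformity over policies, and the second pays for high confidence.

**Phase 1.** For a function $f(c,a)$, which we call a *probe*, define its score

$$\Psi(f)=\mathbb E_c\max_a\,[f(c,a)-g(c,a)].$$

A policy chooses its action in each context separately, so

$$\Psi(f)\le\epsilon_\ell\quad\Longleftrightarrow\quad\mathbb E_c f(c,\pi(c))\le D(\pi)\ \text{ for all }\pi. \tag{2.3}$$

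This is the benefit of regularizing by the gap: one expectation checks a constraint for every policy. In particular, the *width probe* $f_0=\|v\|_{W^{-1}}/u$ checks the first inequality in (2.2).

The second inequality asks us to maximize a norm, which is the hard part. Define the *anchors*

$$x(c,a)=W^{-1}v(c,a)\big/\|v(c,a)\|_{W^{-1}},$$

with $x=0$ when $v=0$. Give each anchor $x$ the probe $f_x=\langle x,v\rangle/r$. If the width probe and all anchor probes pass, then

$$\|y_\pi\|_{W^{-1}}^2=\mathbb E_c\Big[\|v(c,\pi(c))\|_{W^{-1}}\,\langle x(c,\pi(c)),y_\pi\rangle\Big]\le uD(\pi)\cdot rD(\pi). \tag{2.4}$$

If a probe fails, it exhibits directions in which a good design has more variance than the current one. DESIGN then shifts probability toward actions that measure those directions.

**Remark 2.1 (Computational Complexity).** DESIGN estimates every expectation from unlabeled contexts and tests a random sample of anchors. Its design is a softmax of a quadratic form in $\phi$, stored as one $d\times d$ matrix. The running time, which we count in arithmetic operations, therefore does not depend on $|\mathcal C|$.

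### 2.2 Main Result

**Theorem 1.** *With probability at least $1-\delta$, ANCHOR returns a policy with $\Delta(\widehat\pi)\le\epsilon$, runs in time $\mathrm{poly}(A,d,1/\epsilon,\log(1/\delta))$, and collects at most*

$$CJ\big(1+\gamma_\epsilon\,\iota+\sqrt{\gamma_\epsilon\rho_\epsilon}\,\beta\big)\;=\;\widetilde O\Big(1+\rho_\epsilon\big(d+\sqrt d\,\log\tfrac1\delta\big)\Big)$$

*rewards, where $C$ is a universal constant.*

The coefficient of $\log(1/\delta)$ is the geometric mean of the optimal coefficient $\rho_\epsilon$ and the per-context coefficient $\gamma_\epsilon$. When $\log(1/\delta)\le\sqrt d$, the bound matches that of the exponential-time algorithm of Li et al. (2022) up to logarithms. The full factor of $\sqrt d$ appears once $\log(1/\delta)\ge d$.

**Example 2.1.** Take $d$ equally likely contexts, two actions with features $0$ and $e_c$, and $\theta_*=0$. Then $\rho_\epsilon=1/\epsilon^2$ and $\gamma_\epsilon=d/\epsilon^2$. Separate confidence intervals cost $d\log(1/\delta)/\epsilon^2$ samples, because they guard against a rare deviation in all contexts at once. Theorem 1 gives $\widetilde O((d+\sqrt d\log(1/\delta))/\epsilon^2)$ without using the orthogonality of the features.

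### 2.3 Optimality of ANCHOR

**Optimality without Computational Limits.** Li et al. (2022) prove that $\rho_0\log(1/\delta)$ samples are needed for exact identification. For completeness we record the version for $\epsilon>0$. As usual for such bounds, the alternative parameters are unrestricted.

**Proposition 1.** *If a learner is $(\epsilon,\delta)$-PAC for every $\theta\in\mathbb R^d$ under $\mathcal N(0,1)$ noise, then $\mathbb E[\tau_\delta]\ge\frac19\rho_\epsilon\log\frac1{4\delta}$.*

ANCHOR matches this rate in two familiar cases.

**Corollary 1.** *Suppose that there is a single context, or that $\Delta(\pi)\ge\epsilon$ for all $\pi\ne\pi_*$. Then the bound of Theorem 1 is $\widetilde O(1+\rho_\epsilon\log(1/\delta))$.*

**Optimality in Polynomial Time.** In general the factor of $\sqrt d$ cannot be avoided. We use the following standard hypothesis; see Brennan and Bresler (2020) for its history.

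**Planted clique conjecture.** *Fix $\zeta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with error probability $o(1)$, the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{1/2-\zeta}\rceil$ uniformly random vertices.*

Write $B=|\mathcal C|Ad$ for the size of the feature table and $L=\log(1/\delta)$.

**Theorem 2.** *Assume the planted clique conjecture, and fix $\eta\in(0,1/2)$ and $b\ge1$. Consider instances with two actions, $\mathcal N(0,1)$ noise, and $\nu$ uniform on a finite set, with the whole feature table given to the learner. No $(\epsilon,\delta)$-PAC learner can, on every such instance and for all $\epsilon,\delta$, halt with probability at least $2/3$ within time $(BL/\epsilon)^b$ and within*

$$\Big(d^{1/2-\eta}\rho_\epsilon L+\frac{B^bL^{1-\eta}}{\epsilon^2}+\frac{(BL)^b}{\epsilon^{2-\eta}}\Big)\log^b\frac{BL}\epsilon \tag{2.5}$$

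*rewards.*

The last two terms in (2.5) absorb the usual lower-order terms. These include $d\rho_\epsilon$, the product of $\rho_\epsilon$ with the logarithm of the number of policies, and $\mathrm{poly}(B,L)/\epsilon$. So under the conjecture the guarantee of Li et al. (2022) cannot be attained in polynomial time, and the exponent $1/2$ in Theorem 1 is optimal.

**Linear MDPs.** A contextual bandit is a linear MDP of horizon two whose first step draws the context. On such an MDP, the leading coefficient in the guarantee for PEDEL (Wagenmaker and Jamieson, 2022) is at most a constant times

$$\rho_\epsilon^+=\epsilon^{-2}\Big(1+\min_\lambda\sup_\pi\|\phi_\pi\|^2_{\Lambda(\lambda)^{-1}}\Big).$$

This benchmark can be much larger than $\rho_\epsilon$, but it is out of reach as well.

**Theorem 3.** *Theorem 2 remains true with $\rho_\epsilon^+$ in place of $\rho_\epsilon$, for instances with Bernoulli rewards and any number of actions.*

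### 2.4 The Role of Certification

In the instances behind Theorem 2, the two actions are "treat" and "do not treat", and treatment is slightly harmful in every context. The optimal design is to always treat, and the optimal policy is to never treat. Neither is hard to find.

The difficulty is in deciding when to stop. The learner must exclude the possibility that some small group of contexts benefits from treatment. This takes more samples if the features of some group share a common direction. We hide such a group using a planted clique. A learner that stops early has in effect certified that the graph has no large clique.

## 3 Related Works

**Pure Exploration in Linear Bandits.** Experimental design for best-arm identification goes back to Soare et al. (2014) and Fiez et al. (2019), whose methods are efficient when the arms are listed explicitly. For exponentially many arms, Katz-Samuels et al. (2020) give an oracle-efficient method based on Gaussian width. There the squared width multiplies $\log(1/\delta)$, and it can be of order $d\rho$. We take the gap-regularized design and the induction of Lemma D.2 from Camilleri et al. (2022), who credit lecture notes of Jamieson and Jain for part of their analysis. Katz-Samuels et al. (2020) also use estimated gaps in place of elimination.

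**Policy Identification.** Li et al. (2022) is the closest work. Zanette et al. (2021) give an efficient algorithm with worst-case guarantees, based on per-context widths. Softmax designs appear in Ruan et al. (2021). The instance-dependent algorithms of Wagenmaker and Jamieson (2022) and Narang et al. (2024) for MDPs enumerate policies. Al-Marjani et al. (2023) ask whether this is necessary in tabular MDPs, and Kone and Jamieson (2026) study posterior sampling for exact identification in that setting as $\delta\to0$. Our results concern linear features and do not address the tabular question.

**Certifying Norms.** Testing a matrix against its own rows is a known device for approximating operator norms (Guth et al., 2023; Hopkins and Tiegel, 2026), and (2.4) is an argument of this kind. Planted clique has been used to prove hardness of sparse PCA (Berthet and Rigollet, 2013) and of certifying restricted isometry (Koiran and Zouzias, 2014; Wang et al., 2016). Our reduction multiplies pairs of rows of the adjacency matrix. This squares the number of planted rows without raising the dimension, which is what yields the exponent $1/2$.

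## 4 Conclusion

Under the planted clique conjecture, polynomial time costs a factor of $d^{1/2\pm o(1)}$ in the high-confidence sample complexity of linear contextual bandits. Three questions remain.

**Longer Horizons.** For linear MDPs we prove only the lower bound. We do not know whether a factor of $\sqrt d$ suffices when the transitions are unknown.

**Unlabeled Contexts.** ANCHOR uses polynomially many unlabeled contexts. It would be useful to obtain the same bound when they count as samples.

**Weaker Assumptions.** We do not know whether the exponent $1/2$ follows from a worst-case complexity assumption.

## A Lower Bounds

We use the standard change of measure (Kaufmann et al., 2016). Let $\mathbb P$ and $\mathbb P'$ be the laws of a stopped interaction under two parameters. Then $\mathrm{KL}(\mathbb P\|\mathbb P')$ is the $\mathbb P$-expected sum of the divergences between the reward laws at the steps played. It is at least the binary divergence $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$ for every event $E$. In particular,

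$$\mathbb P'(E)\le\delta\quad\Longrightarrow\quad\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{L}. \tag{A.1}$$

### A.1 Proof of Proposition 1

Assume $\mathbb E[\tau_\delta]<\infty$. By Wald's identity, context $c$ appears $\nu(c)\mathbb E[\tau_\delta]$ times in expectation. Hence $\mathbb E\sum_{t\le\tau_\delta}\phi_t\phi_t^\top=\mathbb E[\tau_\delta]\Lambda(\lambda)$ for some design $\lambda$.

Fix $\pi$ with $y=\phi_\pi-\phi_{\pi_*}\ne0$, and any $x$ with $\langle x,y\rangle=1$. Let $h=3(\Delta(\pi)+\epsilon)$ and $E=\{\langle x,\phi_{\widehat\pi}-\phi_{\pi_*}\rangle\le1/2\}$.

- On $E$, under $\theta_*+hx$, the policy $\pi$ beats $\widehat\pi$ by at least $h/2-\Delta(\pi)>\epsilon$.
- On $E^c$, under $\theta_*-hx$, the policy $\pi_*$ beats $\widehat\pi$ by at least $h/2>\epsilon$.

One of these events has probability at least $1/2$ under $\theta_*$, and at most $\delta$ under its alternative. Therefore

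$$\tfrac12\mathbb E[\tau_\delta]\,h^2\|x\|^2_{\Lambda(\lambda)}\ge\mathrm{kl}(\tfrac12,\delta)\ge\tfrac12\log\tfrac1{4\delta}.$$

The infimum of $\|x\|^2_{\Lambda(\lambda)}$ over such $x$ is $1/\|y\|^2_{\Lambda(\lambda)^{-1}}$. Taking the supremum over $\pi$ gives the claim. ∎

### A.2 From Graphs to Features

Fix $\zeta=\eta/6$. Given a graph on $n$ vertices, set

$$k=\lceil n^{1/2-\zeta}\rceil,\qquad d=\lfloor n/\log n\rfloor+1,\qquad s=\lfloor k^2/\log^3n\rfloor .$$

We take $n$ large throughout, so that $s\le d$ and $d/s=n^{2\zeta+o(1)}$.

Call the first $d-1$ vertices *columns* and the others *rows*. For a row $i$ and a column $q$, let $X_{iq}=1$ if they are adjacent and $X_{iq}=-1$ otherwise. Let $N\in[n^2/3,n^2/2]$ be the number of unordered pairs of rows. For each such pair $p=\{i,j\}$ define

$$z_p=(X_{iq}X_{jq})_q\in\{\pm1\}^{d-1},\qquad\psi_p=(1,z_p),\qquad\Sigma=\frac1N\sum_p\psi_p\psi_p^\top.$$

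We write $e_0$ for the basis vector of the constant coordinate.

We need the restricted isometry theorem for bounded orthonormal systems, which originates with Candès and Tao and with Rudelson and Vershynin.

**Fact A.1** (Foucart and Rauhut, 2013, Theorem 12.31). *Let $N$ functions be orthonormal under a probability measure and bounded by 1 in absolute value. Let $Z$ be the $m\times N$ matrix of their values at $m$ independent points from that measure. If $m\ge Cs\log^4N$ for a universal constant $C$, then with probability at least $1-N^{-\log^3N}$, every $s$-sparse $w$ satisfies $\|Zw\|_2^2\le2m\|w\|_2^2$.*

**Lemma A.2.** *Each of the following holds with probability $1-o(1)$.*

*(a) Without a planted clique, $\|\Sigma-I\|_F\le1/2$, and every set $S$ of at most $s$ pairs satisfies*

$$\Big\|\sum_{p\in S}z_pz_p^\top\Big\|_{\rm op}\le2d,\qquad\Big\|\sum_{p\in S}z_p\Big\|_2^2\le2ds.$$

*(b) With a planted clique, there are a set $Q$ of at least $k/(2\log n)$ columns and a set $P$ of at least $s\log^2n$ pairs such that $z_{p,q}=1$ for all $p\in P$ and $q\in Q$.*

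*Proof.* (a) The diagonal entries of $\Sigma$ equal 1. Each off-diagonal entry has the form $N^{-1}\sum_{i<j}\xi_i\xi_j$ for independent uniform signs $\xi_i$, so its second moment is $1/N$. Thus $\mathbb E\|\Sigma-I\|_F^2\le d^2/N=o(1)$, and Markov's inequality gives the first claim.

The functions $\xi\mapsto\xi_i\xi_j$ are orthonormal on the cube, and the columns of $X$ are independent uniform points of the cube. Since $s\log^4N=o(d)$, Fact A.1 applies to the matrix with columns $z_p$. Every submatrix with at most $s$ columns therefore has squared operator norm at most $2d$. Both inequalities follow.

(b) By hypergeometric concentration, the clique contains at least $k/(2\log n)$ columns and at least $k/2$ rows. Take $Q$ to be those columns and $P$ to be all pairs of those rows. ∎

### A.3 Proof of Theorem 2

Suppose such a learner exists. We use it to detect the clique.

**The instance.** The contexts are the $N$ pairs, with $\nu$ uniform. Action 0 has feature $0$, and action 1 ("treat") has feature $\psi_p/d$. Set

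$$\theta_*=-\sigma d\,e_0,\qquad\epsilon=\sigma s/N,\qquad\delta=2^{-n^{c_1}},\qquad\sigma=n^{-c_2},$$

for integer constants $c_1,c_2$ chosen below. A policy that treats the set $S$ has gap $\sigma|S|/N$.

We have $B\le n^3$ and $1/\epsilon\le n^2/\sigma$. First choose $c_1$ so large that the second term in the parentheses of (2.5) is at most $L/\sigma^2$. Then choose $c_2\ge2$ so large that the third term is too. Put

$$T=\Big\lceil\Big(12\,d^{1/2-\eta}\,\frac ds+2\Big)\frac L{\sigma^2}\log^b\frac{BL}\epsilon\Big\rceil=n^{1/2-\eta+2\zeta+o(1)}\,\frac L{\sigma^2}.$$

**The test.** If $\|\Sigma-I\|_F>1/2$, answer "planted". Otherwise simulate the learner under $\theta_*$ independently $\lceil\log n\rceil$ times. Say that a run *finishes* if it halts within $T$ rewards and time $(BL/\epsilon)^b$. Answer "not planted" exactly when some run finishes.

This takes polynomial time. The learner reads only polynomially many bits of each Gaussian reward, and these can be sampled with negligible error in total variation.

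**No planted clique.** Assume the event of Lemma A.2(a). The design that always treats has covariance $\Lambda=\Sigma/d^2\succeq I/(2d^2)$. Split any set $S$ into at most $1+|S|/s$ blocks of size at most $s$. This gives

$$\Big\|\sum_{p\in S}\psi_p\Big\|_2\le|S|+\Big(1+\frac{|S|}s\Big)\sqrt{2ds}\le(|S|+s)\big(1+\sqrt{2d/s}\big).$$

The policy that treats $S$ has $\Delta+\epsilon=\sigma(|S|+s)/N$. Hence

$$\rho_\epsilon\le\frac{2\big(1+\sqrt{2d/s}\big)^2}{\sigma^2}\le\frac{12d}{s\sigma^2}.$$

So (2.5) is at most $T$, and each run finishes with probability at least $2/3$. The test errs with probability $o(1)$.

**Planted clique.** Assume the event of Lemma A.2(b). We may also assume $\|\Sigma-I\|_F\le1/2$, since otherwise the test is correct. Define

$$\theta'=\theta_*+\frac{3\sigma d}{|Q|}\mathbf 1_Q.$$

This is a valid parameter because $\|\theta'\|_2\le4\sigma d\le1$. Under $\theta'$, treatment has mean reward $2\sigma$ in every context of $P$.

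Let $E$ be the event that a run finishes and its output treats at most $s$ contexts. Under $\theta'$, such an output has gap at least $2\sigma(|P|-s)/N>\epsilon$. Hence $\mathbb P_{\theta'}(E)\le\delta$.

Only treatment is informative, and the learner does not choose the contexts. So the divergence over $T$ steps is at most

$$\frac T2\cdot\frac{9\sigma^2}{|Q|^2}\,\mathbf 1_Q^\top\Sigma\,\mathbf 1_Q\le\frac{7T\sigma^2}{|Q|}\le n^{-\eta+3\zeta+o(1)}L.$$

By (A.1), $\mathbb P_{\theta_*}(E)\le n^{-\Omega(1)}$. Under $\theta_*$, treating more than $s$ contexts is an error, which has probability at most $\delta$. Each run therefore finishes with probability at most $n^{-\Omega(1)}$, and the test errs with probability $o(1)$. This contradicts the conjecture. ∎

### A.4 Proof of Theorem 3

Here the learner can adapt its design to the clique, so the test also inspects the actions played.

**The instance.** Assign each pair independently and uniformly to one of $s$ groups. With probability $1-o(1)$, every group has between $1$ and $2N/s$ pairs. In the planted case every group also contains a pair of $P$, except with probability $se^{-\log^2n}+o(1)$. Assume these events.

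The contexts are the groups, with $\nu$ uniform. Each pair $p$ in a group is an action there, with feature $(2/3,\,z_p/(2d))$. Pad every context to $\lceil2N/s\rceil+1$ actions with *null* actions, whose features have the same form with $z=0$. Let $\theta_*=\frac34e_0$, so that every reward is Bernoulli$(1/2)$.

Again $B\le n^3$. Choose $\delta=2^{-n^{c_1}}$ and then $\epsilon=n^{-c_2}$, with $c_2\ge2$, so that the second and third terms in the parentheses of (2.5) are at most $L/\epsilon^2$. Put

$$T=\Big\lceil\Big(13\,d^{1/2-\eta}\,\frac ds+2\Big)\frac L{\epsilon^2}\log^b\frac{BL}\epsilon\Big\rceil.$$

**The test.** Use the test of Section A.3 with one change. Let $z_t$ be the vector of the action chosen at step $t$. Abort the run, before revealing the reward, as soon as $\|\sum_{t'\le t}z_{t'}z_{t'}^\top\|_{\rm op}>4Td/s$. An aborted run does not finish.

**No planted clique.** Assume the event of Lemma A.2(a). Rescaling coordinates does not change $\rho_\epsilon^+$, so we compute with the features $(1,z)$. The design that is uniform over the pairs of each group plays every pair with probability at least $1/(2N)$. Its covariance is thus at least $\Sigma/2\succeq I/4$. A policy selects at most $s$ distinct pairs, so its mean feature has squared norm at most $1+2d/s$. Hence $\rho_\epsilon^+\le13d/(s\epsilon^2)$, and (2.5) is at most $T$.

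With probability $1-o(1)$, each context appears at most $2T/s$ times in $T$ steps. The steps then split into at most $2T/s$ sets, each of which uses every context at most once. By Lemma A.2(a), each set contributes operator norm at most $2d$, so the run is not aborted. Each run finishes with probability at least $2/3-o(1)$.

**Planted clique.** Let $\theta_\pm=\theta_*\pm\frac{6\epsilon d}{|Q|}\mathbf 1_Q$, which have norm at most 1. For a policy $\pi$, let $h(\pi)$ be the average over contexts of $\langle z_{\pi(c)},\mathbf 1_Q\rangle/|Q|$. Its value under $\theta_\pm$ is $\frac12\pm3\epsilon h(\pi)$.

A policy that selects pairs of $P$ has $h=1$, and the null policy has $h=0$. So an output with $h\le1/2$ is an error under $\theta_+$, and an output with $h>1/2$ is an error under $\theta_-$.

We have $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$ for $|x|\le\frac14$. By the abort rule, the divergence from $\theta_*$ to either alternative is at most

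$$\frac{36\epsilon^2}{|Q|^2}\cdot|Q|\cdot\frac{4Td}s\le n^{-\eta+5\zeta+o(1)}L.$$

Applying (A.1) to each alternative shows that a run finishes with probability at most $n^{-\Omega(1)}$. The test errs with probability $o(1)$ in both cases, a contradiction. ∎

## B Estimation under a Certified Design

The next proof combines Maurey's sampling argument with the PAC-Bayes change of measure.

**Lemma B.1.** *Condition on everything before Phase 2 of round $\ell$, and suppose $(\tau_\ell,\lambda_\ell)$ is certified. With probability at least $1-\delta/(2J)$,*

$$|\langle\widehat\theta_\ell-\theta_*,y_\pi\rangle|\le D(\pi)/12\quad\text{for all }\pi.$$

*Proof.* Let $W$ and $\kappa$ witness the certificate, and write $\|\cdot\|$ for $\|\cdot\|_{W^{-1}}$. By (2.1),

$$ur(\kappa\iota+\beta)=160^{-2}. \tag{B.1}$$

**Covariance.** Let $U=\sum_t\phi_t\phi_t^\top+8\beta I$, whose mean is $\bar W=W_{\tau_\ell}(\lambda_\ell)$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norms at most $R$ and their means sum to $I$, then their sum is at least $I/2$ except with probability $de^{-1/(8R)}$.

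Apply it to $\bar W^{-1/2}U\bar W^{-1/2}$, cutting the deterministic term into $\lceil8\beta\rceil$ equal pieces, so that $R=1/(8\beta)$. Except with probability $de^{-\beta}$, we get $U\succeq\bar W/2\succeq W/3$. Condition on contexts and actions for which this holds. Then

$$\widehat\theta_\ell-\theta_*=\xi-8\beta U^{-1}\theta_*,\qquad\xi=U^{-1}\sum_t\phi_tw_t.$$

**Bias.** By Cauchy–Schwarz, (2.2) and (B.1),

$$|\langle8\beta U^{-1}\theta_*,y_\pi\rangle|\le\sqrt{8\beta}\,\|y_\pi\|_{U^{-1}}\le\sqrt{48\beta ur}\,D(\pi)\le\tfrac7{160}D(\pi).$$

**Noise.** For every fixed vector $y$ we have $\mathbb E\,e^{\langle\xi,y\rangle}\le e^{\|y\|^2_{U^{-1}}/2}\le e^{3\|y\|^2/2}$.

Let $\Omega=\{\emptyset\}\cup(\mathcal C\times[A])$. Define $Z(c,a)=u\,v(c,a)/\|v(c,a)\|$, with $Z=0$ at $\emptyset$ and wherever $v=0$. Let $\mathsf P$ put mass $1/2$ on $\emptyset$ and mass $\nu(c)/(2A)$ on $(c,a)$. For a $\kappa$-tuple from $\Omega$, let $\bar Z$ be the average of its $Z$ values.

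Fix $h>0$. By Fubini's theorem and Markov's inequality, except with probability $e^{-\beta}$,

$$\mathbb E_{\mathsf P^{\otimes\kappa}}\exp\big(h\langle\xi,\bar Z\rangle-\tfrac32h^2\|\bar Z\|^2\big)\le e^\beta.$$

On this event, the Donsker–Varadhan inequality gives, for every distribution $\mathsf Q$ on $\Omega$,

$$h\langle\xi,\mathbb E_{\mathsf Q}Z\rangle\le\tfrac32h^2\,\mathbb E_{\mathsf Q^{\otimes\kappa}}\|\bar Z\|^2+\kappa\,\mathrm{KL}(\mathsf Q\|\mathsf P)+\beta. \tag{B.2}$$

Given $\pi$, let $\mathsf Q$ put mass $\nu(c)\|v(c,\pi(c))\|/(uD(\pi))$ on $(c,\pi(c))$ and the remaining mass on $\emptyset$. This is a distribution by the first inequality in (2.2). Its mean is $\mathbb E_{\mathsf Q}Z=y_\pi/D(\pi)$, so the second inequality in (2.2) gives

$$\mathbb E_{\mathsf Q^{\otimes\kappa}}\|\bar Z\|^2\le2ur+u^2/\kappa=3ur.$$

Next, $\|v\|\le2/\sqrt{8\beta}$, $D(\pi)\ge\epsilon_J\ge\epsilon$, and $1/u\le160\sqrt{\iota+\beta}\le160\sqrt{2\iota\beta}$. Therefore $d\mathsf Q/d\mathsf P\le2\sqrt\iota\cdot160A/\epsilon\le e^{2\iota}$, and $\mathrm{KL}(\mathsf Q\|\mathsf P)\le2\iota$.

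Take $h=\frac23\sqrt{(\kappa\iota+\beta)/(ur)}$. Then (B.2) and (B.1) give

$$\frac{\langle\xi,y_\pi\rangle}{D(\pi)}\le\frac92hur+\frac{2(\kappa\iota+\beta)}h=\frac6{160}.$$

The same argument applies to $-\xi$. Finally, $13/160<1/12$, and the total failure probability is at most $(d+2)e^{-\beta}\le\delta/(2J)$. ∎

## C DESIGN

### C.1 Algorithm and Good Event

> **Algorithm 2: DESIGN$(v,g,\epsilon_\ell)$**
>
> For $\tau=1,2,4,\dots$, and for each power of two $\kappa\in[1,6\sqrt d]$, define $r,u$ by (2.1). Set $M=\lceil\tau^2\log A\rceil$ and $\Gamma=0$, and repeat the following $M$ times.
>
> 1. Let $\lambda(a|c)\propto\exp\big(\sqrt{8\log(A)/M}\;\phi(c,a)^\top\Gamma\phi(c,a)\big)$. Draw three fresh batches of $K$ unlabeled contexts.
> 2. Let $\widehat\Lambda$ be the average of $\sum_a\lambda(a|c)\phi(c,a)\phi(c,a)^\top$ over batch 1. Set $W=\tau\widehat\Lambda+8\beta I$.
> 3. Form the width probe $f_0$. Form the anchor probe $f_x$ for each $x=x(c',a')$ with $c'$ in batch 2 and $a'\in[A]$.
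> 4. Let $\widehat\Psi(f)$ be the average of $\max_a[f(c,a)-g(c,a)]$ over batch 3. A probe *fails* if $\widehat\Psi(f)>\frac34\epsilon_\ell$. If no probe fails, return $(\tau,\lambda)$.
> 5. If an anchor probe $f_x$ fails, set $G=xx^\top$. Otherwise $f_0$ fails. For each $c_i$ in batch 3, let $a_i$ maximize $f_0-g$, and put $b_i=\|v(c_i,a_i)\|_{W^{-1}}$ and $x_i=x(c_i,a_i)$. Set $G=\sum_ib_ix_ix_i^\top/\sum_ib_i$.
> 6. Set $\Gamma\leftarrow\Gamma+G$.

Let $\omega=ur\epsilon_\ell^2/4$. In the $j$th iteration, counted over the whole run of ANCHOR, $K$ is the least power of two such that

$$2d^2e^{-K/(8\tau^2d^2)}+2(KA+2)e^{-Kr^2\epsilon_\ell^2/128}+e^{-K\omega}\le\frac\delta{4j^2}. \tag{C.1}$$

For the analysis, let $\lambda_*$ be the equal mixture of the minimizers that define $\rho_\epsilon$ and $\gamma_\epsilon$. Put $W_*=W_\tau(\lambda_*)$ and $f_*=2\|v\|_{W_*^{-1}}/u$. Call a context $c$ *bad* if $\Psi(f_{x(c,a)})>\epsilon_\ell$ for some $a$.

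**Lemma C.1.** *Let $\mathcal E$ be the event that the following hold in every iteration:*

1. *$\|W-W_\tau(\lambda)\|_{\rm op}\le1/2$.*
2. *$|\widehat\Psi(f)-\Psi(f)|\le\epsilon_\ell/4$ for $f_*$ and for every probe formed.*
3. *If the bad contexts have mass greater than $\omega$, then batch 2 contains one.*

*Then $\mathbb P[\mathcal E]\ge1-\delta/2$.*

*Proof.* Condition on the past. The three terms of (C.1) bound the three failure probabilities, as follows.

For item 1, apply Hoeffding's inequality to each entry of $\widehat\Lambda$ with accuracy $1/(2\tau d)$. For item 2, the probes are independent of batch 3. Also $\max_a[f-g]\in[0,4/r]$, because the action $\bar\pi(c)$ gives 0, so Hoeffding's inequality applies again. For item 3, the set of bad contexts is independent of batch 2.

Summing over $j$ completes the proof. ∎

### C.2 Certifying the Design

**Lemma C.2.** *On $\mathcal E$, any pair $(\tau,\lambda)$ returned by DESIGN is certified.*

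*Proof.* No probe failed, so every probe formed has $\Psi(f)\le\epsilon_\ell$. Applying (2.3) to $f_0$ gives the first inequality in (2.2). Batch 2 contains no bad context, so the bad contexts have mass at most $\omega$.

Now use the identity in (2.4). If $c$ is not bad, then $\langle x(c,\pi(c)),y_\pi\rangle\le rD(\pi)$ by (2.3). If $c$ is bad, the integrand is at most $\|v\|_{W^{-1}}\|y_\pi\|_{W^{-1}}\le4$. Hence

$$\|y_\pi\|_{W^{-1}}^2\le urD(\pi)^2+4\omega\le2urD(\pi)^2.\qquad∎$$

### C.3 Bounding the Number of Iterations

**Lemma C.3.** *Suppose that $(\tau,\kappa)$ satisfies, for all $\pi$,*

$$\mathbb E_c\|v(c,\pi(c))\|_{W_*^{-1}}\le\tfrac14uD(\pi),\qquad\|y_\pi\|_{W_*^{-1}}\le\tfrac14rD(\pi). \tag{C.2}$$

*On $\mathcal E$, if DESIGN reaches $(\tau,\kappa)$, it returns within the $M$ iterations for that pair.*

*Proof.* We first show that $\langle G,W_*\rangle\ge4$ in every iteration that does not return. Note that any $f$ with $\mathbb E_cf(c,\pi(c))\le D(\pi)/2$ for all $\pi$ has $\Psi(f)\le\epsilon_\ell/2$.

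*Case 1: an anchor probe $f_x$ fails.* Suppose $\|x\|_{W_*}\le2$. Then Cauchy–Schwarz and (C.2) give $\langle x,y_\pi\rangle/r\le D(\pi)/2$ for all $\pi$. It follows that $\widehat\Psi(f_x)\le\frac34\epsilon_\ell$, a contradiction. So $\langle G,W_*\rangle=\|x\|_{W_*}^2>4$.

*Case 2: only the width probe fails.* By (C.2), $\Psi(f_*)\le\epsilon_\ell/2$. Hence $\widehat\Psi(f_*)\le\frac34\epsilon_\ell<\widehat\Psi(f_0)$. Evaluating both probes at the actions $a_i$ and writing $v_i=v(c_i,a_i)$, we obtain

$$\sum_i\|v_i\|_{W_*^{-1}}<\frac12\sum_ib_i.$$

Also $b_i=\langle x_i,v_i\rangle\le\|x_i\|_{W_*}\|v_i\|_{W_*^{-1}}$. Jensen's inequality for $t\mapsto t^{-1/2}$, over the indices with $b_i>0$, then gives

$$\langle G,W_*\rangle^{-1/2}\le\frac{\sum_ib_i/\|x_i\|_{W_*}}{\sum_ib_i}\le\frac12.$$

In both cases $\langle G,W\rangle=1$, so $\operatorname{tr}G\le1$. By item 1 of $\mathcal E$, $\langle G,W_\tau(\lambda)\rangle\le3/2$. Subtracting,

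$$\tau\,\langle G,\Lambda(\lambda_*)-\Lambda(\lambda)\rangle\ge2. \tag{C.3}$$

Suppose that none of the $M$ iterations returns. In each context, the successive designs are exponential weights with gains $\phi(c,a)^\top G\phi(c,a)\in[0,1]$. With our step size, the regret against any fixed distribution over actions is at most $\sqrt{M\log(A)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Average this bound over $c\sim\nu$ and apply (C.3). We get $2M/\tau\le\sqrt{M\log(A)/2}$, that is, $M\le\tau^2\log(A)/8$. This contradicts the choice of $M$. ∎

## D Efficient Policy Identification

### D.1 Comparing the Complexities

**Lemma D.1.** *We have $\rho_\epsilon\le\gamma_\epsilon\le7d\rho_\epsilon$ and $\gamma_\epsilon\le4Ad/\epsilon^2$.*

*Proof.* The bound $\rho_\epsilon\le\gamma_\epsilon$ is Jensen's inequality.

For the next bound, let $\Lambda$ be the covariance that attains $\rho_\epsilon$. Fix $\pi$ and $h>0$, and put $m_c=(\Lambda+hI)^{-1/2}(\phi(c,\pi(c))-\phi(c,\pi_*(c)))$. For $\xi\sim\mathcal N(0,I_d)$, let $\pi_\xi$ follow $\pi$ where $\langle\xi,m_c\rangle>0$ and follow $\pi_*$ elsewhere. Since $\pi_*$ is optimal in every context, $\Delta(\pi_\xi)\le\Delta(\pi)$. Therefore

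$$\mathbb E_c\max\{\langle\xi,m_c\rangle,0\}=\big\langle\xi,(\Lambda+hI)^{-1/2}(\phi_{\pi_\xi}-\phi_{\pi_*})\big\rangle\le\|\xi\|_2\sqrt{\rho_\epsilon}\,(\Delta(\pi)+\epsilon).$$

The positive part of a standard Gaussian has mean at least $1/\sqrt7$. Averaging over $\xi$ gives $\mathbb E_c\|m_c\|_2\le\sqrt{7d\rho_\epsilon}\,(\Delta(\pi)+\epsilon)$. Now let $h\downarrow0$.

Finally, the uniform design satisfies $\mathbb E_c\max_a\|\phi(c,a)\|_{\Lambda^{-1}}^2\le\mathbb E_c\sum_a\|\phi(c,a)\|^2_{\Lambda^{-1}}\le Ad$, which gives the last bound. ∎

### D.2 Estimating the Gaps

Let $\widehat\Delta_\ell(\pi)=\max_{\pi'}\langle\widehat\theta_\ell,\phi_{\pi'}-\phi_\pi\rangle$. In round $\ell$ we then have $D=\widehat\Delta_{\ell-1}+\epsilon_\ell$. We maintain the invariant

$$|\widehat\Delta_\ell(\pi)-\Delta(\pi)|\le\tfrac14(\Delta(\pi)+\epsilon_\ell)\quad\text{for all }\pi. \tag{D.1}$$

It holds for $\ell=0$, since $\widehat\Delta_0=0$, $\Delta\le2$ and $\epsilon_0=8$. If it holds for $\ell-1$, then in round $\ell$,

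$$\tfrac12(\Delta(\pi)+\epsilon_\ell)\le D(\pi)\le\tfrac32(\Delta(\pi)+\epsilon_\ell). \tag{D.2}$$

**Lemma D.2.** *If (D.1) holds for $\ell-1$ and the conclusion of Lemma B.1 holds in round $\ell$, then (D.1) holds for $\ell$.*

*Proof.* Let $e=\widehat\theta_\ell-\theta_*$. By (D.2), $|\langle e,y_\pi\rangle|\le(\Delta(\pi)+\epsilon_\ell)/8$ for all $\pi$. We have

$$\widehat\Delta_\ell(\pi)-\Delta(\pi)=\max_{\pi'}\big(\langle e,y_{\pi'}\rangle-\Delta(\pi')\big)-\langle e,y_\pi\rangle.$$

The maximum is at most $\epsilon_\ell/8$, and taking $\pi'=\pi_*$ shows that it is at least $-\epsilon_\ell/8$. So the left side has absolute value at most $(\Delta(\pi)+2\epsilon_\ell)/8$. ∎

### D.3 Algorithm Correctness and Sample Complexity

**Lemma D.3.** *On $\mathcal E$, if (D.1) holds for $\ell-1$, then DESIGN returns in round $\ell$ with $\tau_\ell\le C(1+\gamma_\epsilon\iota+\sqrt{\gamma_\epsilon\rho_\epsilon}\,\beta)$.*

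*Proof.* We have $\epsilon\le\epsilon_\ell$ and $D(\bar\pi)=\epsilon_\ell\le D(\pi)$. So by (D.2),

$$(\Delta(\pi)+\epsilon)+(\Delta(\bar\pi)+\epsilon)\le4D(\pi).$$

The matrix $W_*$ dominates $\tau/2$ times the covariance of each of the two minimizers. The triangle inequality through $\pi_*$ therefore gives

$$\|y_\pi\|_{W_*^{-1}}\le4\sqrt{2\rho_\epsilon/\tau}\,D(\pi),\qquad\mathbb E_c\|v(c,\pi(c))\|_{W_*^{-1}}\le4\sqrt{2\gamma_\epsilon/\tau}\,D(\pi).$$

Thus (C.2) holds once $\tau\ge512\max\{\rho_\epsilon/r^2,\gamma_\epsilon/u^2\}$.

If $\rho_\epsilon=0$, then $\gamma_\epsilon=0$ and $\tau=\kappa=1$ suffices. Otherwise let $\kappa\ge1$ be the least power of two with $\kappa^2\ge\gamma_\epsilon/\rho_\epsilon$. By Lemma D.1, $\kappa\le2\sqrt{\gamma_\epsilon/\rho_\epsilon}\le6\sqrt d$, so DESIGN tries this value. For it,

$$\frac{\gamma_\epsilon}{u^2}\le\frac{\rho_\epsilon}{r^2}=160^2\rho_\epsilon(\kappa^2\iota+\kappa\beta)\le160^2\big(4\gamma_\epsilon\iota+2\sqrt{\gamma_\epsilon\rho_\epsilon}\,\beta\big).$$

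Lemma C.3 and the doubling of $\tau$ complete the proof. ∎

**Proof of Theorem 1.** By Lemmas B.1 and C.1, with probability at least $1-\delta$ the event $\mathcal E$ holds and the conclusion of Lemma B.1 holds in every round whose design is certified. Assume this.

We argue by induction on $\ell$. Given (D.1) for $\ell-1$, DESIGN returns by Lemma D.3, its output is certified by Lemma C.2, and (D.1) holds for $\ell$ by Lemma D.2.

The returned policy has $\widehat\Delta_J(\widehat\pi)=0$, so (D.1) gives $\Delta(\widehat\pi)\le\epsilon_J/3\le\epsilon$. Summing Lemma D.3 over the $J$ rounds gives the first form of the sample bound, and Lemma D.1 gives the second.

It remains to bound the running time. By Lemmas D.1 and D.3, every $\tau$ that is tried is polynomial in $A$, $d$, $1/\epsilon$ and $\log(1/\delta)$. The same then holds for $M$, for the total number of iterations, and, by (C.1), for $K$. Each iteration takes $\mathrm{poly}(K,A,d)$ operations, and Phase 2 takes $\mathrm{poly}(\tau_\ell,A,d)$. ∎

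### D.4 Proof of Corollary 1

With a single context, $\gamma_\epsilon=\rho_\epsilon$ by definition.

In the second case, let $\Lambda$ be the covariance that attains $\rho_\epsilon$, and fix $\pi$. For each $c$ with $\pi(c)\ne\pi_*(c)$, let $\pi_c$ follow $\pi$ at $c$ and $\pi_*$ elsewhere. Then

$$\nu(c)\,\|\phi(c,\pi(c))-\phi(c,\pi_*(c))\|_{\Lambda^{-1}}\le\sqrt{\rho_\epsilon}\,(\Delta(\pi_c)+\epsilon)\le2\sqrt{\rho_\epsilon}\,\Delta(\pi_c).$$

The gaps $\Delta(\pi_c)$ sum to $\Delta(\pi)$, so $\gamma_\epsilon\le4\rho_\epsilon$. In both cases the claim follows from Theorem 1. ∎
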